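# Exact graph conditions for splitting answer set programs with external computations into overlapping parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** HEX-programs extend answer set programs with access to external sources. They can be evaluated by solving a bottom part and passing each of its answer sets, as facts, to a top part. The Generalized Splitting Theorem of Eiter et al. lets the two parts share certain constraints. We determine exactly which splits are correct for all programs that fit a given dependency graph, where the graph gives upper bounds on rule heads and on positive and negative dependencies. The parts may share disjunctive and nonmonotonic rules, define the same atoms, and cut through recursive components. The criterion also holds for infinite groundings, and on finite graphs it can be checked in linear time. For finite graphs we extend it to sequences of overlapping units, where it becomes coNP-complete from three units on, and to evaluation with guessed inputs, where it contains symmetric splitting of ground rules as a special case.

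## 1 Introduction

Logic programs often need information that is computed elsewhere. In HEX-programs (Eiter et al. 2005) they obtain it through external atoms. For instance, the rule

$$inst(Y) \leftarrow \&remote[inst](Y)$$

installs every package that a remote repository requires, given the packages installed so far. Such calls can be expensive, so hopeless candidates should be discarded before the source is consulted.

Splitting theorems make this possible. Building on Lifschitz and Turner (1994) and Eiter et al. (2006), Eiter et al. (2016, Theorem 2) proved that

$$\mathcal{AS}(P)=\bigcup_{X\in\mathcal{AS}(B)}\mathcal{AS}(T\cup \mathit{facts}(X)) \tag{1}$$

if $T=P\setminus R$ for a dependency-closed set $R$ of rules, and $B$ extends $R$ by constraints that do not depend nonmonotonically on $P\setminus B$. This *Generalized Splitting Theorem* needs neither rewriting nor auxiliary atoms. However, only constraints can be shared, and all rules defining an atom must be on the same side. Postponing the rule above therefore postpones every rule for $inst$. Symmetric splitting (Ferraris et al. 2009) and its refinements (Harrison and Lifschitz 2016; Fandinno and Lierler 2023) likewise keep each positively recursive component within one part.

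We determine how far these restrictions can be relaxed. Our contributions are as follows.

- We give two path conditions that are necessary and sufficient for (1) to hold for all programs fitting a dependency graph (Theorem 1). External atoms are arbitrary and the graph may be infinite. The result strictly extends the Generalized Splitting Theorem, and it can reduce the number of evaluations of the top exponentially.

- For finite graphs, we characterize in the same sense the correct sequences of overlapping units (Theorem 2). A third condition appears, caused by external atoms that are neither monotonic nor antimonotonic. The test takes linear time for two units and is coNP-complete for every fixed larger number (Propositions 2 and 3).

- Again for finite graphs, we characterize the correct sequences when rules may read some atoms from a guessed answer set (Theorem 3). One theorem then covers both overlapping and symmetric splitting.

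Section 2 recalls the language and introduces a running example. Section 3 presents the splitting theorem, and Section 4 treats longer decompositions. Related work is discussed in Section 5, and Section 6 concludes. All proofs are in Appendix A.

## 2 Language Overview

### 2.1 HEX Syntax

A *rule* $r$ has the form $a_1\vee\dots\vee a_k\leftarrow \ell_1,\dots,\ell_m$ with $k,m\ge0$. Its *head* $H(r)=\{a_1,\dots,a_k\}$ consists of ordinary atoms. Each *literal* $\ell_j$ of its body is an ordinary atom or an external atom $\&g[\mathbf Y](\mathbf X)$, possibly preceded by $\mathit{not}$. A rule with empty head is a *constraint*, and a program without external atoms is *ordinary*.

We identify a program with its grounding, which may be infinite. Ground rules carry names, so that instances of different rules remain distinct.

**Example 1 (Installation).** The program $P_{inst}$ consists of facts for $\mathit{offer}$, $dep$ and $banned$, and of the rules

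$$\begin{array}{ll}
r_1: & pick(X)\vee skip(X)\leftarrow \mathit{offer}(X).\\
r_2: & inst(X)\leftarrow pick(X).\\
r_3: & inst(Y)\leftarrow inst(X),\,dep(X,Y).\\
r_4: & inst(Y)\leftarrow \&remote[inst](Y).\\
r_5: & bin(X)\vee src(X)\leftarrow inst(X).\\
c_6: & \leftarrow inst(X),\,banned(X).
\end{array}$$

It selects packages, adds their locally and remotely known requirements, chooses a binary or source installation for each, and rejects banned packages. We assume that more input never makes $\&remote$ return fewer packages.

### 2.2 HEX Semantics

An *interpretation* is a set of ground ordinary atoms. An oracle function gives each ground external atom a truth value in each interpretation, so every literal is a Boolean function of interpretations. An interpretation $I$ *violates* $r$ if it satisfies the body of $r$ and $I\cap H(r)=\emptyset$. Otherwise it *satisfies* $r$.

The reduct $fP^I$ consists of the rules of $P$ whose bodies $I$ satisfies, and $I$ is an *answer set* of $P$ if it is a minimal model of $fP^I$ (Faber et al. 2004). We write $\mathcal{AS}(P)$ for the set of answer sets and $\mathit{facts}(X)$ for $\{a\leftarrow{}\mid a\in X\}$. An answer set contains only head atoms, since deleting the other atoms leaves a model of the reduct.

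A literal is *monotonic* if its truth passes to supersets, and *antimonotonic* if its truth passes to subsets. It *reads only* a set $D$ if its value in $I$ is determined by $I\cap D$.

## 3 Dependencies and the Exact Splitting Theorem

We first fix the information that a splitting criterion may use (Section 3.1). We then give the weakest criterion based on it (Section 3.2).

### 3.1 Dependency Graphs

**Definition 1 (Dependency graph).** A *dependency graph* $G$ consists of a set of rule names and, for each name $r$, three sets of atoms $hd(r)$, $pos(r)$ and $neg(r)$. Its edges are $r\to a$ for $a\in hd(r)$, and $a\to r$ for $a\in pos(r)$.

A ground program *fits* $G$ if each of its rules $r$ is named in $G$, has $H(r)\subseteq hd(r)$, and has only literals that

1. are antimonotonic or read only $pos(r)$, and
2. are monotonic or read only $neg(r)$.

A set of names also denotes the corresponding subprogram. A name missing from the program is treated as a rule with a false body.

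Every program fits its *syntactic graph*, in which $hd(r)=H(r)$. Here a positive ordinary literal contributes its atom to $pos(r)$, and a negated one contributes it to $neg(r)$. A monotonic external atom contributes the atoms of its input predicates in the same way. Any other external atom contributes them to both sets. (As usual, oracles inspect only the extensions of their input predicates.) Further knowledge about a source can be used to shrink these sets.

*Paths* are finite, repeat no vertex, and may consist of a single vertex. A *chain* is a path that starts at a rule. The sets $neg(r)$ give no edges, so paths follow only positive dependencies.

**Definition 2 (Critical and mixed atoms).** Let $crit(r)=neg(r)\cup hd(r)$ if $|hd(r)|\ge2$, and $crit(r)=neg(r)$ otherwise. Let $mix(r)=pos(r)\cap neg(r)$.

Intuitively, deriving a critical atom may invalidate an earlier application of $r$. A literal that is neither monotonic nor antimonotonic reads only $pos(r)$ and only $neg(r)$, hence only $mix(r)$.

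### 3.2 Splitting Theorem

**Theorem 1 (Exact Splitting Theorem).** *Let $G$ be a possibly infinite dependency graph, and let $B$ and $T$ be sets of its rules. Equation (1) holds for every program $P$ that fits $G$ iff the following conditions hold.*

- **(S1)** *Every chain that starts outside $B$ has all its rules in $T$.*
- **(S2)** *For each $s\in B$, every chain that starts outside $B$ and ends in an atom of $crit(s)$ passes through $s$.*

*If they hold, the union in (1) is disjoint. If they fail, (1) fails for a finite ordinary program that fits $G$.*

Condition (S2) allows the top to derive atoms that are critical for a bottom rule, provided that it can reach them only through that rule.

Necessity concerns the class of programs fitting $G$: a particular program may satisfy (1) for reasons that its graph does not show. The theorem implies that no sound graph criterion that is inherited by subgraphs accepts further pairs $(B,T)$.

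For comparison, recall the notions of Eiter et al. (2016). A non-ground rule $r$ *depends* on another rule $s$ if a head atom of $s$ unifies with an ordinary atom of $r$ or belongs to an input predicate of $r$. The dependency is *nonmonotonic* if it arises from a negated literal or a nonmonotonic external atom. A *rule splitting set* $R$ is closed under dependencies. A *generalized bottom* $B\supseteq R$ adds only constraints that have no nonmonotonic dependency on $P\setminus B$.

**Proposition 1.** *Let $B$ be a generalized bottom of $P$ with respect to $R$, and let $T=P\setminus R$. Then their groundings satisfy (S1) and (S2) in the syntactic graph of $P$.*

Thus Theorem 1 contains the Generalized Splitting Theorem. The containment is strict.

**Example 2 (ctd.).** Let $B=P_{inst}\setminus\{r_4\}$ and $T=\{r_3,r_4,r_5,c_6\}$. Chains from instances of $r_4$ stay in $T$. The only critical atoms they reach are $bin(x)$ and $src(x)$. These are critical only for the instance of $r_5$ with $X=x$, and they are reached only through it. Hence (1) holds, although both parts define $inst$ recursively and both contain the disjunctive rule $r_5$.

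Suppose there are $m$ offers, each with a $dep$ fact leading to a banned package. Then $B$ has one answer set, and the part containing the external atom is evaluated once. A generalized bottom that omits $r_4$ must also omit $r_2$, $r_3$ and $r_5$. It therefore either consists of facts and constraints only, or has $2^m$ answer sets.

**Proposition 2.** *The sets $B$ that satisfy (S2) are closed under unions and intersections, and for each of them there is a least $T$ satisfying (S1). For finite $G$, both conditions can be checked in linear time.*

In particular, for any set of rules that we wish to postpone, there is a greatest bottom that avoids them.

## 4 Decomposition into Evaluation Plans

We now consider more than two units (Section 4.1), the cost of checking such decompositions (Section 4.2), and guessed inputs (Section 4.3).

### 4.1 Evaluation Plans

**Definition 3 (Plan).** A *plan* for $G$ is a sequence $(u_1,\dots,u_n)$ of sets of rules, called *units*. A *run* on a program is a sequence $X_0,\dots,X_n$ with $X_0=\emptyset$ and $X_i\in\mathcal{AS}(u_i\cup \mathit{facts}(X_{i-1}))$. The plan is *correct for $G$* if, for every program $P$ that fits $G$, the final sets of the runs are exactly the answer sets of $P$.

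A rule may occur in many units, so the stage at which it is applied depends on how its body becomes true.

**Definition 4 (Time).** For a chain $\pi$ whose rules are $r_1,\dots,r_k$ in this order, put $t_0=1$ and
$$t_j=\min\{i\ge t_{j-1}\mid r_j\in u_i\},$$
where $\min\emptyset=\infty$. The *time* of $\pi$ is $t(\pi)=t_k$. Put $t_\pi(r_j)=t_j$. For a rule $s$ that is not on $\pi$, put $t_\pi(s)=\mathit{first}(s)=\min\{i\mid s\in u_i\}$.

**Definition 5 (Detour).** A *detour* at a rule $s$ consists of a chain $\alpha$ ending in $s$, a path $\gamma$ from $s$ to an atom $a\in mix(s)$, and a path $\beta$ from $a$ to an atom $e\in mix(s)$, such that

1. $\beta$ is disjoint from $\alpha$, and $\gamma$ meets $\alpha$ only in $s$; and
2. each rule that lies on both $\beta$ and $\gamma$ has the same successor on both.

**Theorem 2 (Plan Theorem).** *A plan is correct for a finite dependency graph iff the following conditions hold.*

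- **(P1)** *Every chain has finite time.*
- **(P2)** *If a chain $\pi$ ends in an atom of $crit(s)$, then $t(\pi)\le t_\pi(s)$.*
- **(P3)** *For every detour $(\alpha,\gamma,\beta)$, all rules of $\beta$ belong to $u_{t(\alpha)}$.*

*In that case, each answer set of a fitting program is obtained by exactly one run.*

**Example 3.** Consider $r:\ a\leftarrow\&f[b]()$ and $s:\ b\leftarrow\&g[a]()$ with monotonic external atoms. The plan $(\{r\},\{s\},\{r\})$ is correct, although no unit contains the cycle.

For two units, (P1) and (P2) are equivalent to (S1) and (S2), and thus suffice. For three units they do not.

**Example 4.** Consider

$$s:\ h\leftarrow\&imp[a,h]().\qquad p:\ a\leftarrow h.\qquad q:\ h\leftarrow a.$$

The external atom is true iff $a$ is false or $h$ is true. The plan $(\{p,q\},\{s,p\},\{q\})$ satisfies (P1) and (P2). It violates (P3) for $\alpha=s$, $\gamma=s\,h\,p\,a$ and $\beta=a\,q\,h$. Indeed, $\{a,h\}$ is an answer set, but there is no run. The second unit needs $q$ in order to reject the smaller model $\{a\}$.

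### 4.2 Checking Plans

**Proposition 3.** *For every fixed $n\ge3$, deciding whether a plan with $n$ units is correct for a finite graph is coNP-complete. Hardness holds even if $neg(r)=\emptyset$ and $|hd(r)|\le1$ for all $r$.*

Unless P = NP, the efficient test for two units therefore has no exact polynomial counterpart for three.

### 4.3 Plans with Assumptions

Passing facts does not in general suffice to separate rules that depend on each other through negation. For this one guesses the relevant atoms and checks the guess afterwards.

Assign to each rule $r$ a set $asm(r)$ of *assumed* atoms. For an interpretation $M$, let $P[M]$ be the program in which each literal $\ell$ of $r$ is replaced by the literal whose value in $I$ is the value of $\ell$ in
$$(I\setminus asm(r))\cup(M\cap asm(r)).$$
Let $G^-$ result from $G$ by removing $asm(r)$ from $pos(r)$ and $neg(r)$ for each $r$.

**Theorem 3.** *For a finite graph $G$, sets $asm(r)$, and a plan, the following are equivalent.*

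1. *For every $P$ that fits $G$ and every $M$, we have $M\in\mathcal{AS}(P)$ iff some run on $P[M]$ ends in $M$.*
2. *The plan satisfies (P1)–(P3) in $G^-$, and no edge $a\to r$ with $a\in asm(r)$ lies on a cycle of $G$.*

Without assumptions, this is the criterion of Theorem 2. At the other extreme we obtain symmetric splitting for finite ground HEX-programs.

**Corollary 1.** *Let $P$ fit a finite graph whose rules are partitioned into $P_1,P_2$. Partition the atoms into $O_1,O_2$, and suppose that $hd(r)\subseteq O_i$ for $r\in P_i$ and that no cycle meets both $O_1$ and $O_2$. Then $M\in\mathcal{AS}(P)$ iff $M\in\mathcal{AS}(P_i\cup \mathit{facts}(M\setminus O_i))$ for $i=1,2$.*

## 5 Related Work and Discussion

### 5.1 External Sources

The closest result is that of Eiter et al. (2016), from which we take equation (1) and the idea of overlapping units. Redl (2017) improves evaluation over splits by passing reasons for inconsistency back to earlier units. Eiter et al. (2014) decompose the minimality check along strongly connected components, and Eiter and Kaminski (2021) prune it using semantic dependencies of external atoms. These techniques complement a criterion for choosing the units.

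### 5.2 Modularity

Module theorems (Oikarinen and Janhunen 2008; Janhunen et al. 2009) and symmetric splitting (Ferraris et al. 2009) assign each defined atom to one part and exclude positive recursion between parts. For ordinary programs, Corollary 1 is due to these authors. Theorem 3 adds overlapping definitions, recursion between units, and a converse. Moura and Damásio (2014) admit common output atoms by renaming them, but leave positive cycles between modules open.

Some of this literature is more general in other respects. Janhunen et al. (2009) let modules divide a disjunctive head between them. Ferraris et al. (2009) and Harrison and Lifschitz (2016) treat first-order and infinitary formulas, and Fandinno and Lierler (2023) discard dependencies that are impossible in a given context. We do not claim to subsume these features.

### 5.3 Splitting Theorems

Ji et al. (2015) split ordinary programs at an arbitrary set of atoms, at the price of rewriting and possibly exponentially many new atoms. Ben-Eliyahu-Zohary (2021) relaxes splitting sets for head-cycle-free programs and shows that the combined models are answer sets. Theorem 1 leaves the rules unchanged and yields every answer set exactly once.

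### 5.4 Rule Ordering and Proof Techniques

Measuring an evaluation order along paths is familiar from monotone fixpoint computation (Kam and Ullman 1976; Ramakrishnan et al. 1990), and (P1) is a condition of this kind. The firing processes in our proofs resemble the computations of Liu et al. (2010). The connectivity of minimal unfounded sets, used in Lemma 5 and for Theorem 3, is an idea from the theory of elementary loops (Gebser et al. 2011). Example 4 reflects the known fact that nonconvex atoms can act like disjunction (Alviano and Faber 2013).

## 6 Conclusion

We have replaced the sufficient condition of the Generalized Splitting Theorem by one that is exact for the programs fitting a dependency graph. For finite graphs, the characterization extends to sequences of overlapping units, with or without guessed inputs.

### 6.1 Outlook

Our plans are sequential. In an evaluation graph with parallel branches, two copies of a rule could make conflicting choices, and an exact criterion for that setting remains open. It also remains to extend Theorem 2 to infinite graphs, and to measure the effect of the larger bottoms in a solver.

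## Appendix A Proofs

Throughout, $P$ fits $G$. We write $\mu_r$ for the conjunction of the monotonic literals of $r$, and $\nu_r$ for the conjunction of the others. Thus $\nu_r$ reads only $neg(r)$. We often use the following fact.

**(F)** *If $I\subseteq J$, $I$ satisfies $r$, and $J$ violates $r$, then $pos(r)$ meets $J\setminus I$.*

Indeed, some literal of $r$ is false in $I$ and true in $J$. It is not antimonotonic, so it reads only $pos(r)$.

### A.1 Firing Processes and Soundness

In this subsection $G$ may be infinite.

A *firing process* from a set $Y_0$ repeatedly selects a rule violated by the current set and adds one of its head atoms, taking unions at limit steps. We say that the rule *fires* and *produces* the atom. A rule fires at most once.

Suppose that $M\supseteq Y_0$ meets the head of every rule in a set $S$. To *fire $S$ inside $M$* is to use rules of $S$ and atoms of $M$ until a model of $S$ is reached.

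**Lemma 1.** *Let a current set $Y$ of a firing process from $Y_0$ violate a rule $q$. Then some chain ending in $q$ starts with a rule violated by $Y_0$, and each of its atoms lies in $Y\setminus Y_0$ and was produced by the preceding rule.*

*Proof.* We use induction along the process. If $Y_0$ violates $q$, take $q$ alone. Otherwise (F) gives $a\in pos(q)\cap(Y\setminus Y_0)$, produced by a rule $q'$ on an earlier set $Y'$. Append $a$ and $q$ to the chain for $q'$ and $Y'$. The atom $a$ is new on it because $a\notin Y'$. The rule $q$ is new because the heads of all earlier rules meet $Y$. ∎

Appending a produced atom to the chain of its producer gives a chain ending in that atom. We use Lemmas 1 and 2 in this form too.

For $Q\subseteq P$, a *$Q$-trace* is a firing process from $X_0=\emptyset$ in $n$ stages, where stage $i$ uses rules of $Q\cap u_i$ and ends in a model $X_i$ of $Q\cap u_i$.

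**Lemma 2.** *Let $Y$ be a current set in stage $i$ of a $Q$-trace, or let $Y=X_n$ and $i=n+1$. If $Y$ violates $q\in Q$, then some chain $\pi$ ending in $q$ has time $\min\{j\ge i\mid q\in u_j\}$. Each atom of $\pi$ lies in $Y$ and was produced by the preceding rule $r$ in stage $t_\pi(r)$.*

*Proof.* We again use induction. If $q$ is in no unit before $u_i$, take $q$ alone. Otherwise let $p<i$ be greatest with $q\in u_p$. As $X_p$ satisfies $q$, (F) gives $a\in pos(q)\cap(Y\setminus X_p)$. This atom was produced by a rule $q'$ in a stage $p'$ with $p<p'\le i$. The chain for $q'$ has time $p'$. Appending $a$ and $q$ gives a chain, as in Lemma 1, and its time is as claimed by the choice of $p$. ∎

**Lemma 3.** *Assume (P1) and (P2). Every $Q$-trace has the following properties.*

1. *$X_n$ is a model of $Q$.*
2. *If $s\in u_i$ does not fire after stage $i$, in particular if $H(s)$ meets $X_i$, then $crit(s)\cap X_n\subseteq X_i$.*
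3. *If $s\in u_i$ and $X_n\models\nu_s$, then $X_i\models\nu_s$.*

*Proof.* (1) Otherwise Lemma 2 gives a chain of infinite time.

(2) Let $b\in crit(s)$ be produced in stage $j$. Its chain $\pi$ has time $j$. Whether or not $s$ is on $\pi$, we have $t_\pi(s)\le i$. Hence $j\le i$ by (P2).

(3) If $s$ does not fire after stage $i$, apply (2). Otherwise $s$ fires on a set $Y\supseteq X_i$, and $Y\models\nu_s$. The chains of the atoms in $neg(s)\cap Y$ avoid $s$. By (P2), these atoms were produced by stage $\mathit{first}(s)\le i$. Thus $X_i$ and $Y$ agree on $neg(s)$. ∎

**Lemma 4.** *Under (P1) and (P2), every run ends in an answer set of $P$, and different runs end in different sets.*

*Proof.* Given a run, fire $fu_i^{X_i}$ from $X_{i-1}$ inside $X_i$. By minimality this reaches $X_i$. So the run is a $P$-trace, and $M=X_n$ is a model of $P$ by Lemma 3(1).

We claim that $X_i\subseteq N$ for every model $N$ of $fu_i^M$ with $X_{i-1}\subseteq N\subseteq M$. Otherwise $N\cap X_i$ violates some $r\in fu_i^{X_i}$. Since $H(r)$ meets $X_i$, Lemma 3(2) gives $crit(r)\cap M\subseteq X_i$. On $neg(r)$, therefore, $M$ agrees with $X_i$ and $N$ agrees with $N\cap X_i$. Hence both $M$ and $N$ satisfy the body of $r$, and $N$ contains some $b\in H(r)\setminus X_i$. But then $|H(r)|\ge2$ and $b\in crit(r)$, a contradiction.

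By induction on $i$, every model $N\subseteq M$ of $fP^M$ contains every $X_i$. So $M$ is an answer set. Moreover, $X_i$ is the least model of $fu_i^M$ between $X_{i-1}$ and $M$, so $M$ determines the run. ∎

### A.2 Necessity of (P1) and (P2)

The graph may still be infinite. All counterexamples in this subsection are finite ordinary programs.

For a chain $\pi=r_1a_1\dots r_ka_k$, let $P_\pi$ consist of $r_1:\ a_1\leftarrow$ and $r_j:\ a_j\leftarrow a_{j-1}$ for $1<j\le k$. Put $C_i=\{a_j\mid t_j\le i\}$ and $A=\{a_1,\dots,a_k\}$. By the definition of time, $C_i$ is the least model of $u_i$ containing $C_{i-1}$. Hence $(C_i)$ is the only run on $P_\pi$.

Suppose that (P1) fails. A shortest chain of infinite time ends in a rule $r_k$. Use the program above for the preceding rules, and let $r_k$ be the constraint $\leftarrow a_{k-1}$, with empty body if $k=1$. This constraint is in no unit $u_i$ with $i\ge t_{k-1}$. So there is a run, although the program has no model.

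Now suppose that (P1) holds, and that $\pi$ ends in $a=a_k\in crit(s)$ with $t_k>t_\pi(s)$. Write $f=\mathit{first}(s)$.

*Case 1: $s=r_j$ lies on $\pi$.* Modify $s$ in $P_\pi$ by adding $\mathit{not}\ a$ to its body if $a\in neg(s)$, and by adding $a$ to its head otherwise. For $i<t_k$, this does not change its evaluation on subsets of $C_i$. For $i\ge t_k$, the atom $a_j$ is already a fact. So $(C_i)$ is still a run, and it ends in $A$. However, $\{a_1,\dots,a_{j-1},a\}$ is a smaller model of the reduct with respect to $A$.

*Case 2: $s$ is not on $\pi$, and $a\in neg(s)$.* Add $s:\ \leftarrow \mathit{not}\ a$ to $P_\pi$. Then $A$ is an answer set. There is no run, because the only candidate at stage $f$ is $C_f$, which violates $s$.

*Case 3: $s$ is not on $\pi$, and $hd(s)$ contains $a$ and some $b\ne a$.* First suppose that $b=a_l$ lies on $\pi$. If $t_l\le f$, the chain $s\,a_l\,r_{l+1}\dots a_k$ has time at least $t_k>f$, and Case 1 applies to it. If $t_l>f$, replace $\pi$ by its prefix ending in $b$, and exchange $a$ and $b$.

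We may thus assume that $b$ is not on $\pi$. Add $s:\ a\vee b\leftarrow$ to $P_\pi$. The sets $C_i$ for $i<f$ and $C_i\cup\{b\}$ for $i\ge f$ form a run. Its result $A\cup\{b\}$ is not an answer set, as $A$ is a model. ∎

### A.3 Proofs for Section 3

*Proof of Theorem 1.* Consider the plan $(B,T)$. Times along a chain equal 1 until the first rule outside $B$. From that rule on, they equal 2 as long as the rules belong to $T$. Hence (P1) is equivalent to (S1).

Given (P1), a violation of (P2) has $t(\pi)=2$ and $t_\pi(s)=1$. Then $s\in B$, and the suffix of $\pi$ from its first rule outside $B$ avoids $s$, violating (S2). Conversely, a chain violating (S2) violates (P2). Section A.2 now gives necessity, and Lemma 4 gives disjointness and the inclusion $\supseteq$ in (1).

For the other inclusion, let $M\in\mathcal{AS}(P)$ and $Q=fP^M$. Take any model $Z\subseteq M$ of $Q\cap B$, and fire $Q$ from $Z$ inside $M$. This reaches $M$. By Lemma 1, each atom of $M\setminus Z$ ends a chain of fired rules that starts outside $B$. By (S2), no critical atom of a rule $s\in B$ is produced before $s$ fires. This has two consequences.

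(a) If $s\in B$ does not fire, then $crit(s)\cap M\subseteq Z$.

(b) If $s\in Q\cap B$, then $Z\models\nu_s$. Indeed, on $neg(s)$ the set $Z$ agrees with the set on which $s$ fires, or with $M$ if $s$ does not fire.

Suppose that $s\in Q\cap B$ and $Z\models\mu_s$. By (b), $H(s)$ meets $Z$, so $s$ does not fire. Hence $H(s)\cap M\subseteq Z$, trivially for a singleton head and by (a) otherwise. Thus $Z$ is closed under the monotone operator

$$I\ \mapsto\ \bigcup\{H(s)\cap M\mid s\in Q\cap B,\ I\models\mu_s\}.$$

The least closed set $X$ is itself a model of $Q\cap B$. It is therefore the least such model inside $M$. We now apply the observations above to $Z=X$.

A rule $s\in B\setminus Q$ does not fire, and its body is false in $M$. By (a), its body is false in $X$. So $X$ is a model of $B$. A proper subset of $X$ violates some $s\in Q\cap B$. Then $X\models\mu_s$, and $s\in fB^X$ by (b). Hence $X\in\mathcal{AS}(B)$.

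Finally, any $N$ with $X\subseteq N\subsetneq M$ violates some $q\in Q$. If $q\notin B$, then $q\in T$ by (S1). If $q\in B$, then (F) gives an atom in $pos(q)\cap(M\setminus X)$. The rule $q$ lies on or extends the chain of this atom, so again $q\in T$. As $M$ is a model of $T$, we obtain $M\in\mathcal{AS}(T\cup \mathit{facts}(X))$. ∎

*Proof of Proposition 1.* Of two consecutive rules on a chain, either both are instances of the same rule, or the later one is an instance of a rule that depends on that of the earlier one. So a chain starting outside $B$ never enters $R$, which gives (S1).

Suppose that such a chain ends in an atom. Its last rule $q$ is a non-constraint outside $R$, and hence outside $B$. If the atom were critical for some $s\in B$, then $s$ would depend on $q$. This is impossible for $s\in R$. For a constraint $s\in B\setminus R$, the dependency would be nonmonotonic, which is excluded as well. ∎

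*Proof of Proposition 2.* Condition (S2) is a set of implications "$s\in B$ implies $r\in B$", one for each chain from $r$ to $crit(s)$ that avoids $s$. Such implications are preserved by unions and intersections. The least $T$ consists of the rules reachable from rules outside $B$.

For the test, add a root with edges to all rules outside $B$. Condition (S1) is checked by one graph search. Condition (S2) says that each $s\in B$ *dominates* the reachable atoms of $crit(s)$, that is, it lies on all paths from the root to them. The dominator tree can be computed in linear time (Alstrup et al. 1999). After a traversal of the tree, each dominance query is a constant-time ancestor test. ∎

### A.4 Proof of Theorem 2

The main step concerns rules with one head atom.

**Lemma 5.** *Let $G$ be finite and assume (P1)–(P3). Let each rule $q$ of $Q\subseteq P$ have exactly one head atom $h(q)$. Let $M$ be a minimal model of $Q$ that satisfies all bodies in $Q$. Then every $Q$-trace ends in $M$, and $X_i$ is the least model of $Q_i=Q\cap u_i$ between $X_{i-1}$ and $M$.*

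*Proof.* All heads lie in $M$, so $X_n=M$ by Lemma 3(1). Fix $i$. Parts (3) and (2) of Lemma 3 give:

(∗) If $q\in Q_i$ and a subset of $X_i$ satisfies $\mu_q$, then $h(q)\in X_i$ and $neg(q)\cap M\subseteq X_i$.

Thus firing $Q_i$ from a subset of $X_i$ never leaves $X_i$. Firing it from $X_{i-1}$ always ends exactly in $X_i$: the result is the $i$-th set of another trace, to which the same inclusion applies.

Suppose that a model $Z_0$ of $Q_i$ between $X_{i-1}$ and $M$ does not contain $X_i$. By (∗), a rule of $Q_i$ violated by $Z_0\cap X_i$ would be violated by $Z_0$. So we can choose a maximal model $Z$ of $Q_i$ with $X_{i-1}\subseteq Z\subsetneq X_i$. Put $D=X_i\setminus Z$.

Call $r\in Q_i$ *blocked* if $h(r)\in D$ and $Z\models\mu_r$. In that case some literal of $\nu_r$ is false in $Z$ and true in $M$. It is neither monotonic nor antimonotonic, so it reads only $mix(r)$. Together with (∗), this gives:

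(B1) A rule of $Q_i$ violated by a subset of $Z$ has its head in $Z$ or is blocked.

(B2) If $r$ is blocked, its body is false in every set that agrees with $Z$ on $mix(r)$. Moreover, $\emptyset\ne mix(r)\cap(M\setminus Z)\subseteq D$.

On all paths constructed below, the successor of a rule $q$ is $h(q)$. Distinctness of rules therefore follows from distinctness of their head atoms.

*Step 1: paths inside $D$.* Let $c\in D$ and fire $Q_i$ from $Z\cup\{c\}$. By the maximality of $Z$, this reaches $X_i$. The chains of Lemma 1 start with rules that $Z\cup\{c\}$ violates and $Z$ satisfies. By (F), each such rule has an edge from $c$. Hence $c$ reaches every atom of $D$ by a path with atoms in $D$.

If $r$ is blocked, consider the first atom of $mix(r)\cap D$ to appear, which may be $c$ itself. By (B2), $r$ has not fired up to and including that step. We obtain a path $\varepsilon(c,r)$ from $c$ to $mix(r)$ that has its atoms in $D$ and avoids $r$.

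*Step 2: paths to and from blocked rules.* From $X_{i-1}$, fire the rules of $Q_i$ whose heads are in $Z$, and call the result $W\subseteq Z$. Continuing with all of $Q_i$ leads to $X_i$, so we may regard this process as stage $i$. As $W\ne X_i$, the set $W$ violates some $s\in Q_i$. By (B1), every rule of $Q_i$ violated by $W$ is blocked.

Lemma 2 gives a chain $\alpha_s$ that ends in $s$, has time $i$, and has its atoms in $W$. Let $r\ne s$ be blocked. Then $\alpha_s$ followed by $\varepsilon(h(s),r)$ is a chain that avoids $r$, ends in $crit(r)$, and has time at least $i$. By (P2), $\mathit{first}(r)=i$, and we let $\alpha_r$ consist of $r$ alone. Thus every blocked $r$ ends a chain $\alpha_r$ of time $i$ whose atoms are in $W$.

Each $a\in Z\setminus W$ is produced in the continuation from $W$. By Lemma 1, it ends a chain that has its atoms outside $W$ and starts with a blocked rule. The first atom of this chain is in $D$. Using Step 1 and removing cycles, we obtain for every blocked $r$ a path $\gamma(r,a)$ from $r$ to $a$ with atoms outside $W$.

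*Step 3: a path that leaves the unit.* Put
$$N_0=W\cup\bigcup_{r\text{ blocked}}(Z\cap mix(r)).$$
By (B1) and (B2), firing $Q_i$ from $N_0$ ends in a set $N_1\subseteq Z$. From $N_1$, fire rules of $Q$ until the first atom $c\in D$ is produced. This must happen, since $M$ is a minimal model of $Q$. By (B2), no blocked rule fires in either phase.

Lemma 1 for the second phase gives a chain to $c$ from a rule $q_0\in Q$ violated by $N_1$. Since $N_1$ is a model of $Q_i$, we have $q_0\notin u_i$. Lemma 1 for the first phase gives a chain to $q_0$ from a rule $q_1$ violated by $N_0$.

The concatenation of these two chains contains no blocked rule. Its atoms lie outside $N_0$, and only the last one is in $D$. For a blocked rule $r$, extend it by $\varepsilon(c,r)$ to a chain $\delta_r$. This chain contains $q_0$, avoids $r$, and ends in $mix(r)$.

Suppose that $W$ violates $q_1$. As $q_1$ is not blocked, $q_1\notin u_i$. Lemma 2 then gives a chain to $q_1$ with atoms in $W$ and time greater than $i$. Continuing it along $\delta_s$ gives a chain that avoids $s$, ends in $crit(s)$, and has time greater than $i\ge \mathit{first}(s)$. This contradicts (P2).

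So $W$ satisfies $q_1$, and (F) gives $a\in pos(q_1)\cap(N_0\setminus W)$. Then $a\in mix(r)\cap(Z\setminus W)$ for some blocked $r$. Let $\beta$ be $a$ followed by $\delta_r$. The atoms of $\alpha_r$ are in $W$, and those of $\beta$ and $\gamma(r,a)$ are not. Hence $(\alpha_r,\gamma(r,a),\beta)$ is a detour at $r$. It has $t(\alpha_r)=i$, and $\beta$ contains $q_0\notin u_i$. This contradicts (P3). ∎

*Sufficiency.* By Lemma 4, it remains to find a run ending in a given $M\in\mathcal{AS}(P)$. Let $Q=fP^M$ and $X_0=\emptyset$. Successively choose $X_i$ minimal among the models of $Q\cap u_i$ between $X_{i-1}$ and $M$. This is possible because $M$ is finite.

Obtain $Q'$ by reducing the head of each $q\in Q$ to one atom of $H(q)\cap M$ that appears earliest in $X_1\subseteq\dots\subseteq X_n\subseteq M$. Then $X_i$ is a model of $Q'\cap u_i$. Each reduced rule implies the original one, so $M$ is a minimal model of $Q'$. The program $Q'\cup(P\setminus Q)$ fits $G$, and Lemma 5 applies to any $Q'$-trace $(X'_i)$.

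If $X'_{i-1}=X_{i-1}$, then $X_i'\subseteq X_i$ by Lemma 5, and equality follows from the minimality of $X_i$. Hence $(X_i)$ is a $Q'$-trace, and $X_n=M$.

A rule $s\in u_i\setminus Q$ never fires, and its body is false in $M$. By Lemma 3(2), its body is false in $X_i$. So $X_i$ is a model of $u_i$. Any $Y$ with $X_{i-1}\subseteq Y\subsetneq X_i$ violates some $q\in Q\cap u_i$. Then $X_i\models\mu_q$, and $X_i\models\nu_q$ by Lemma 3(3). Thus $q\in fu_i^{X_i}$, and $(X_i)$ is a run.

*Necessity.* By Section A.2 we may assume (P1) and (P2). Let $(\alpha,\gamma,\beta)$ be a detour at $s$, with $\beta$ leading from $a$ to $e$. Put $i=t(\alpha)$, and suppose that a rule $q\notin u_i$ lies on $\beta$. For these $\alpha$ and $\beta$, choose $\gamma$ with as few edges outside $\beta$ as possible.

Define a program on the rules of the three paths.

- The rules of $\alpha$ before $s$ are as in Section A.2, with the corresponding sets $C_j$.
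- The rule $s$ is $h\leftarrow c,\ell$. Here $h$ is its successor on $\gamma$, and $c$ is its predecessor on $\alpha$, omitted if there is none. The external atom $\ell$ is true iff $a$ is false or $e$ is true.
- Every other rule of $\beta$ or $\gamma$ has its successor as head. Its body is a monotonic external atom that is true iff one of its predecessors on these paths is true.

This program fits $G$. The set $M$ of all atoms on the three paths satisfies all heads and bodies. Every model contains the atoms of $\alpha$, and it satisfies $\ell$ because of the rules of $\beta$. It therefore contains $h$, and with it all of $M$. So $M$ is an answer set.

Suppose that there is a run. By induction, $X_j=C_j$ for $j<i$, and $X_i$ contains the set $C_i$ of all atoms of $\alpha$. If $\ell$ were false in $X_i$, then $a\in X_i$, and $C_i$ would be a smaller model of the reduct. Hence $\ell$ is true in $X_i$, and $h\in X_i$. Condition (P2) for $\alpha$ continued along $\gamma$ shows that all rules of $\gamma$ are in $u_i$. Thus $a\in X_i$, and so $e\in X_i$.

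Let $Z$ consist of $C_i$ and all atoms reachable from $a$ along edges of $\beta\cup\gamma$ through rules of $u_i$. Then $Z\subseteq X_i$, and $Z$ satisfies every rule of $u_i$ other than $s$. If $e\notin Z$, it also satisfies $s$, contradicting the minimality of $X_i$.

So some path from $a$ to $e$ in $\beta\cup\gamma$ avoids $q$. It has a segment without edges of $\beta$ that leads from a vertex of $\beta$ before $q$ to one after $q$. This is a segment of $\gamma$. Replace it in $\gamma$ by the corresponding segment of $\beta$, and remove cycles. The new path uses only edges of $\beta\cup\gamma$, so it again forms a detour with $\alpha$ and $\beta$. It has fewer edges outside $\beta$, a contradiction. Hence there is no run, and the plan is not correct. ∎

### A.5 Remaining Proofs for Section 4

*Proof of Proposition 3.* A violation of (P1)–(P3) is witnessed by at most three paths and a rule. This gives membership in coNP.

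For hardness, let a digraph and distinct vertices $x_1,y_1,x_2,y_2$ be given. It is NP-complete to decide whether there are vertex-disjoint paths from $x_1$ to $y_1$ and from $x_2$ to $y_2$ (Fortune et al. 1980). Take the syntactic graph of the program that has a rule $w\leftarrow v$ for each arc $(v,w)$, together with

$$e_1:\ x_1\leftarrow{}.\qquad e_2:\ x_2\leftarrow y_1.\qquad e_3:\ \leftarrow y_2.$$

For $i\le3$, let $u_i$ contain all rules except $e_i$. Let any further units be empty. There are no critical or mixed atoms, so only (P1) can fail. A chain has infinite time iff it contains $e_1,e_2,e_3$ in this order. Such a chain exists iff the two disjoint paths exist. ∎

*Proof of Theorem 3.* Each $P[M]$ fits $G^-$, and hence also $G$.

(2 ⇒ 1) By Theorem 2, it suffices to show that $M\in\mathcal{AS}(P)$ iff $M\in\mathcal{AS}(P[M])$. Corresponding bodies have the same value in $M$, so the two reducts have the same rule names.

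Suppose that $M$ is an answer set of one program but not of the other, which we call $P'$. Then $M$ is a finite model of both. Choose a maximal model $N\subsetneq M$ of $f(P')^M$. Some rule $r$ of the reducts is satisfied by $N$ in $P'$ and violated by $N$ in the other program. So a literal of $r$ in $P$ has different values in $N$ and in $N\cup(M\cap asm(r))$. It is true in $M$, and thus not antimonotonic. Hence there is an atom $a\in pos(r)\cap asm(r)\cap(M\setminus N)$.

Choose $h\in H(r)\cap M$, and note that $h\notin N$. Firing $f(P')^M$ from $N\cup\{h\}$ inside $M$ reaches $M$, by the maximality of $N$. By Lemma 1 and (F), there is a path from $h$ to $a$, possibly with $h=a$. So the edge $a\to r$ lies on a cycle, a contradiction.

(1 ⇒ 2) Let $P$ fit $G^-$. A literal that is both monotonic and antimonotonic is constant, and every other literal of a rule $r$ reads only atoms outside $asm(r)$. So $P[M]=P$ for all $M$. The plan is therefore correct for $G^-$, and Theorem 2 gives (P1)–(P3).

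Suppose that $r_1a_1\dots r_ka_kr_1$ is a cycle with $a_k\in asm(r_1)$. Let $P$ consist of $r_1:\ a_1\leftarrow a_k$ and $r_j:\ a_j\leftarrow a_{j-1}$ for $1<j\le k$. The set $M=\{a_1,\dots,a_k\}$ is an answer set of $P[M]$, so some run on $P[M]$ ends in it. But $M\notin\mathcal{AS}(P)$, contradicting statement 1. ∎

*Proof of Corollary 1.* Use the plan $(P_1,P_2)$, with $asm(r)=O_{3-i}$ for $r\in P_i$. In $G^-$, the rules of $P_i$ involve only atoms of $O_i$. Every chain thus stays in one part and has constant times, and (P1)–(P3) hold. A cycle through an assumed edge would meet both $O_1$ and $O_2$, so Theorem 3 applies.

The two parts of $P[M]$ involve disjoint atoms. Hence a run ends in $M$ iff $M\cap O_i\in\mathcal{AS}(P_i[M])$ for $i=1,2$. By the definition of $P_i[M]$, this is equivalent to $M\in\mathcal{AS}(P_i\cup \mathit{facts}(M\setminus O_i))$ for $i=1,2$. ∎
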